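# Limits of Sequential Double Robustness for Left-Truncated Survival Data with Time-Varying Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

With right-censored data and covariates measured at fixed visits, a survival probability can be estimated efficiently under rate conditions that only pair nuisance errors from the same window between visits. Qiu et al. (2025) proved this and suggested that their approach might extend to left truncation. We determine how far such an extension can go. We assume bounded hazards and entry densities, a cohort followed from time zero, entry completed by the horizon, retrospectively available covariates, and no censoring.

We first obtain the minimax rate, for worst-case nuisance fits, under arbitrary constraints on the sizes of their errors. This classifies every family of misspecification patterns: the best rate is $n^{-1/2}$, is $(\log n/n)^{1/2}$, or does not vanish. We then find the exact local minimax variance under same-window rate conditions, at laws with an independent continuous baseline covariate. It strictly exceeds the efficiency bound, the ratio can be arbitrarily large, and it is attained by an estimator that discards every post-baseline covariate. The lower bounds also apply to models that permit censoring and contain the uncensored case.

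## 1 Introduction

Many cohorts enroll participants some time after the time origin, so that individuals with early events are never seen. Entry may respond to evolving health. For example, a patient may join a genomic database when disease progression prompts a test, after which the earlier medical record becomes available. Estimating survival then requires accounting for left truncation that depends on time-varying covariates.

For right censoring, Luedtke et al. (2017) and Rotnitzky et al. (2017) developed sequentially doubly robust (SDR) estimators in discrete time; see also Molina et al. (2017). Qiu et al. (2025) treated continuous times with covariates measured at fixed visits. Their Theorem 2 needs only the outcome models or the censoring model to be correct in each window. Their Theorem 4 gives efficiency under remainder conditions that never pair different windows. They suggest that a modification along the lines of Wang et al. (2024) might handle left truncation.

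The estimators of Wang et al. (2024) and Morenz et al. (2024) address truncation explained by baseline covariates. To our knowledge, the limits of window-by-window robustness under truncation have not been established, even in that case.

In this paper, we give two answers.

1. **Robustness can go well beyond the SDR patterns.** An error in an outcome model can be offset by the *best* entry model from the same or any earlier window. Theorem 1 gives matching upper and lower bounds on the rate, including when the analyst does not know which models are accurate.
2. **Efficiency cannot be retained.** Theorem 2 gives the exact local minimax variance under same-window conditions, and it exceeds the efficiency bound. Thus no estimator satisfies a locally uniform analogue of Theorem 4 of Qiu et al. under left truncation.

We use the structure-agnostic framework of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024). Concealing heterogeneity in a continuous covariate is a device used by Robins and Ritov (1997). Treating a union of models through its pairs follows Cai and Low (2004) and Juditsky and Nemirovski (2020). All proofs are in the Supplement.

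## 2 Problem setup

Covariates $L_k\in\mathbb R^d$, $d\ge3$, are scheduled at visits $0=t_1<\dots<t_K$, where $K\ge2$. The horizon is $\tau=t_{K+1}>t_K$. Write $H_k=(L_1,\dots,L_k)$, $L=H_K$, $I_0=\{0\}$ and $I_k=(t_k,t_{k+1}]$.

Let $T$ be the event time, set to $\infty$ if it exceeds $\tau$, and let $Y=1(T>\tau)$. Let $R\in[0,\tau]$ be the entry time. Individuals with $R\in I_j$ form *cohort $j$*.

An individual is sampled only if $R<T$. The observation $O$ consists of $R$, $T$ and all $L_k$ with $t_k<T$. We have $n$ independent draws from the law of $O$ given $R<T$, with empirical mean $P_n$. The symbols $P$ and $\mathbb E$ refer to the untruncated population. The estimand is $\alpha=P(T>\tau)$, and we write $\pi=P(R<T)$.

**Condition 1** (Conditionally independent entry). Given $L$, the times $T$ and $R$ are independent, and:

- $T$ has hazard $\lambda_k(t\mid H_k)$ on $I_k$;
- $P(R=0\mid L)=p_0(H_1)$;
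- given also $R>t_k$, the law of $R$ has density $f_k(t\mid H_k)$ on $I_k$.

Covariates after $T$ are only a notational device. Any law with hazards for $T$ and its preceding covariates can be represented by first drawing the whole path $L$ from the survivors' transition laws.

We suppress covariate arguments. Define
$$p_k(t)=\int_{t_k}^{t\wedge t_{k+1}}f_k,\qquad p_k=p_k(\tau),\qquad S(t)=P(T>t\mid L),\qquad F(t)=P(R\le t\mid L),$$
with $p_0(t)=p_0$. Note that $p_K=1$. As in Qiu et al., let $U_k(H_k)=P(T>\tau\mid T>t_{k+1},H_k)$, so that $U_K=1$.

**Condition 2** (Strong positivity). For a fixed $\eta>0$, the functions $\lambda_k$ and $f_k$ take values in $[\eta,1/\eta]$, $p_0\ge\eta$, and $p_k\le1-\eta$ for $0\le k<K$.

The analyst has working functions $\hat\lambda_k,\hat U_k,\hat p_0,\hat f_k$. We treat them as fixed, as when they come from an independent sample. They satisfy Condition 2, $\hat p_K=\hat U_K=1$ and $e^{-\tau/\eta}\le\hat U_k\le1$. Each can be fitted without the others: the outcome models from individuals under observation, and the entry models from those with $Y=1$, none of whom is truncated.

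Let $\|g\|^2=\mathbb E g^2$ for a function of the history, and $\|g\|^2=\mathbb E\int_{I_k}g^2\,dt$ if $g$ also depends on $t\in I_k$. An *error profile* is a vector
$$e=(a_1,\dots,a_K;\ u_1,\dots,u_{K-1};\ b_0,\dots,b_K)\in[0,1]^{3K},$$
and we set $u_K=0$. Let $\mathcal P(e)$ contain the laws that satisfy Conditions 1 and 2 and
$$\|\hat\lambda_k-\lambda_k\|\wedge1\le a_k,\qquad \|\hat U_k-U_k\|\le u_k,\qquad \|\hat p_0-p_0\|\le b_0,\qquad \|\hat f_k-f_k\|\wedge1\le b_k .$$
An entry of 0 means that the model is correct, and an entry of 1 leaves it unrestricted. For a set $\mathcal E$ of profiles, let $\mathcal P(\mathcal E)=\bigcup_{e\in\mathcal E}\mathcal P(e)$.

We write $\mathrm{MSE}_P$ for mean squared error in estimating $\alpha$. Constants in $\lesssim$ and $\asymp$ depend only on $\eta$ and $t_1,\dots,t_{K+1}$.

## 3 Identification formulas

Since $Y=1$ implies $R<T$, the sample mean $P_nY$ estimates $\alpha/\pi$. It remains to estimate $1/\pi$. Fix $m\in\{1,\dots,K\}$ and put
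$$\hat Z(t)=\frac{1(T>t)}{\hat S(t)},\qquad \Delta_m=\frac{Y}{\hat S(t_{m+1})\hat U_m}-\hat Z(t_{m+1}).$$
For $t\in I_k$, let $w(t)$ be a uniformly bounded function of $(R,H_k)$ that equals 1 when $R\ge t$. Let $w_\dagger$ be a bounded function of $(R,H_m)$ that equals 1 when $R\ge t_{m+1}$. Define
$$\phi=1+\int_{(0,t_{m+1}]}w(t)\,d\hat Z(t)+w_\dagger\Delta_m. \tag{1}$$

**Lemma 1** (Remainder formula). *Under Conditions 1 and 2, $\phi$ vanishes on $\{R\ge T\}$ and is otherwise a function of $O$. With $\bar w=\mathbb E[w\mid L]$ and $\bar w_\dagger=\mathbb E[w_\dagger\mid L]$,*
$$\mathbb E\phi-1=\mathbb E\int_0^{t_{m+1}}\bar w\,\frac{S}{\hat S}\,(\hat\lambda-\lambda)\,dt+\mathbb E\left[\bar w_\dagger\,\frac{S(t_{m+1})}{\hat S(t_{m+1})}\,\frac{U_m-\hat U_m}{\hat U_m}\right]. \tag{2}$$

When (2) vanishes, $P_n\phi$ is unbiased for $1/\pi$. We use two kinds of weight.

The *pooled weight* is
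$$w^F(t)=1-\frac{1(R<t)}{\hat F(t)},\qquad \bar w^F=1-\frac{F}{\hat F}.$$
With $m=K$ and only baseline covariates, it gives the estimator of Wang et al. (2024). Its remainder pairs the error in $\hat\lambda_k$ with every entry error up to window $k$.

The *weight of cohort $j$* is defined for $t\in I_k$ and $j\le k$. With $A_j=1(R\in I_j\cup\dots\cup I_K)$, it is
$$w_j(t)=A_j-\frac{1(R\in I_j,\ R<t)}{\hat p_j(t)},\qquad \bar w_j(t)=\mathbb E[A_j\mid L]\left\{1-\frac{p_j(t)}{\hat p_j(t)}\right\}. \tag{3}$$
Its remainder involves the entry model of cohort $j$ alone.

## 4 Minimax estimation of the marginal survival probability

For two profiles $e,e'$, possibly equal, define
$$\rho_k=\min_{0\le j\le k}(a_kb_j\vee a'_kb'_j),\qquad \rho_k^-=\min_{0\le j<k}(a_kb_j\vee a'_kb'_j),\qquad \upsilon_m=\min_{0\le j\le m}(u_mb_j\vee u'_mb'_j).$$
Then set
$$\gamma_k=\rho_k\vee\sqrt{\frac{\log\{2+n(\rho_k^-)^2\}}{n}},\qquad r_n(e,e')=\min_{1\le m\le K}\max\{\gamma_1,\dots,\gamma_m,\upsilon_m\}, \tag{4}$$
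and $r_n(\mathcal E)=\sup_{e,e'\in\mathcal E}r_n(e,e')$.

**Algorithm 1** (Estimator for a given set $\mathcal E$).

1. Set $\delta=\exp\{-n\,r_n(\mathcal E)^2\}$.
2. For each unordered pair $e,e'\in\mathcal E$, choose $m$ attaining the minimum in (4). Form $\phi_{e,e'}$ from (1) and (3) with the following weights.
   - On the first fraction $\delta$ of each $I_k$, $k\le m$, use a cohort attaining $\rho_k^-$.
   - On the rest of $I_k$, use a cohort attaining $\rho_k$.
   - Take $w_\dagger=w_j(t_{m+1})$ for a cohort $j$ attaining $\upsilon_m$.
3. Compute $\hat\psi=\min_e\max_{e'}P_n\phi_{e,e'}$.
4. Return $\hat\alpha=P_nY/(1\vee\hat\psi)$.

The number of distinct transformations in Step 2 is bounded in terms of $K$, even if $\mathcal E$ is infinite.

**Theorem 1** (Minimax rate). *Let $n\ge1$ and let $\mathcal E$ be any nonempty set of profiles.*

*(i) For all working functions, Algorithm 1 satisfies $\sup_{P\in\mathcal P(\mathcal E)}\mathrm{MSE}_P(\hat\alpha)\lesssim r_n(\mathcal E)^2$.*

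*(ii) Suppose that $\eta$ is below a threshold depending only on $t_1,\dots,t_{K+1}$. There are working functions, not depending on $n$ or $\mathcal E$, for which every estimator $\tilde\alpha$ satisfies $\sup_{P\in\mathcal P(\mathcal E)}\mathrm{MSE}_P(\tilde\alpha)\gtrsim r_n(\mathcal E)^2$. This remains true if errors are measured in the supremum norm.*

For a single profile, $\rho_k=a_k\min_{j\le k}b_j$, whereas the pooled weight pays for the largest of these entry errors. For example, let $a_2=b_0=n^{-1/8}$, let the other $a_k,b_j$ vanish, and leave the $U_k$ unrestricted. Constant errors in $\hat\lambda_2$ and $\hat p_0$ give the pooled estimator a bias of order $n^{-1/4}$, by (2). Algorithm 1 attains $n^{-1/2}$.

The logarithm appears because almost no one in cohort $k$ has entered just after $t_k$. It is a borderline failure of the integrability condition familiar from Woodroofe (1985). Here it occurs even though the risk set is a nonvanishing fraction of the sample at all times.

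We call a profile with entries in $\{0,1\}$ a *pattern*. For a pair of patterns, we use the following terms.

- Cohort $j$ *covers* an outcome model if, in each of the two patterns, that model or the entry model of cohort $j$ is correct.
- The pair is *compatible* if, for some $m$, each $\lambda_k$ with $k\le m$ is covered by a cohort $j\le k$, and $U_m$ is covered by a cohort $j\le m$.
- The pair is *strictly compatible* if this can be done with $j<k$ for each such $\lambda_k$.

**Corollary 1** (Classification of robustness). *Let $\mathcal E$ be a nonempty set of patterns, let $n\ge2$, and let $\eta$ be as in Theorem 1(ii). For worst-case working functions, the minimax root mean squared error has order*

- *$n^{-1/2}$, if all pairs in $\mathcal E$ are strictly compatible;*
- *$(\log n/n)^{1/2}$, if all pairs are compatible but some are not strictly so;*
- *$1$, otherwise.*

This follows by evaluating (4). We give three examples, counting $p_0$ as part of the first window's entry model in the first two.

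**The direct analogue of Qiu et al.** In each window, either $(\lambda_k,U_k)$ or the entry model is correct. Taking $m=1$ and cohort 0 gives the rate $n^{-1/2}$. The requirements on windows $2,\dots,K$ can all be dropped.

**Hazard and entry models only.** In each window, either $\lambda_k$ or the entry model is correct, and $U_1,\dots,U_{K-1}$ are unrestricted. All pairs are compatible, with $m=K$ and $j=k$. A pattern with $p_0$, $f_1$ and $\lambda_2$ unrestricted is not strictly compatible with itself. This form of sequential double robustness is therefore attainable, but its minimax rate is $(\log n/n)^{1/2}$.

**A majority rule.** Suppose that $\lambda_1,\dots,\lambda_{k-1}$ are correct, that at least $c$ of cohorts $0,\dots,k-1$ have correct entry models, and that nothing else is assumed. The rate is $n^{-1/2}$ if $c>k/2$. Otherwise no estimator is uniformly consistent. This parallels the majority rule for invalid instruments (Kang et al., 2016).

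## 5 The efficiency cost of sequential double robustness

The first example attains the parametric rate using only the first window. We now show that, under same-window rate conditions, the later visits cannot even improve the constant.

Let $P_0$ satisfy Conditions 1 and 2 with $2\eta$ in place of $\eta$, and take its nuisance functions as the working functions. In this section, $a_k,u_k,b_j$ denote the actual errors under a law $P$.

Let $\mathcal N_n$ contain the laws satisfying Conditions 1 and 2 for which:

- the density of $O$ relative to its law under $P_0$ is within $n^{-1/5}$ of 1;
- every error is at most $n^{-1/5}$;
- the same-window products satisfy
$$(a_1+u_1)(b_0+b_1)\le n^{-2/3},\qquad (a_k+u_k)\,b_k\le n^{-2/3}\quad(k\ge2). \tag{5}$$

Let $\mathcal N_n^{\rm all}\subset\mathcal N_n$ additionally require $(a_k+u_k)b_j\le n^{-2/3}$ for all $j$ and $k$.

The remaining quantities are evaluated at $P_0$. Put $\beta=S(t_2)U_1$ and
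$$Z^\circ(t)=\frac{1(T>t)\,U_k\,S(t_{k+1})}{\beta\,S(t)}\quad(t_k\le t<t_{k+1}),\qquad Z^\circ(\tau)=\frac Y\beta .$$
This is the martingale of conditional survival probabilities, normalized to start at 1. With $[Z^\circ]$ denoting its quadratic variation, define
$$V_{\rm SDR}=\pi\left[\alpha(1-\alpha)+\alpha^2\,\mathbb E\int_{(0,\tau]}\left\{\frac1{F(t\wedge t_2)}-1\right\}d[Z^\circ](t)\right].$$
Define $V_{\rm all}$ in the same way, with $F(t)$ in place of $F(t\wedge t_2)$.

**Theorem 2** (Exact local minimax variance). *Suppose that, under $P_0$, one coordinate of $L_1$ is uniform on $[0,1]$ and independent of all other variables. Then*
$$\lim_{n\to\infty}\ \inf_{\tilde\alpha}\ \sup_{P\in\mathcal N_n}n\,\mathrm{MSE}_P(\tilde\alpha)=V_{\rm SDR}.$$
*The limit is attained by $P_nY/(1\vee P_n\phi_1)$, where $\phi_1$ is (1) with $m=1$, $w=w^F$ and $w_\dagger=w^F(t_2)$. In contrast,*
$$\limsup_{n\to\infty}\ \inf_{\tilde\alpha}\ \sup_{P\in\mathcal N_n^{\rm all}}n\,\mathrm{MSE}_P(\tilde\alpha)\le V_{\rm all}<V_{\rm SDR}.$$

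Perturbations of order $n^{-1/2}$ along bounded scores of the model eventually lie in $\mathcal N_n^{\rm all}$. The ordinary efficiency bound is therefore at most $V_{\rm all}$, and no estimator is efficient uniformly under (5). The estimator that is optimal under (5) uses none of $L_2,\dots,L_K$.

**Remark 1.** The ratio $V_{\rm SDR}/V_{\rm all}$ is unbounded over designs, already with two visits. Take $\tau=1$, $t_2=\epsilon$, $\lambda\equiv1$ and $F(t)=\epsilon+(1-\epsilon)t$, with $\eta$ a small multiple of $\epsilon$. Then $\mathbb E\,d[Z^\circ](t)=e^t\,dt$. As $\epsilon\to0$, $V_{\rm SDR}$ has order $1/\epsilon$ and $V_{\rm all}$ has order $\log(1/\epsilon)$.

## 6 Discussion

Under truncation, several cohorts can stand in for the individuals who have not yet entered. Robustness comes from being able to choose among these cohorts, while precision comes from pooling them. Pooling pairs the entry errors of one window with the outcome errors of another, and Theorem 2 shows that no estimator avoids these products at no cost.

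Our results have several limitations. First, the upper bounds assume no censoring. The lower bounds carry over to any larger model containing the uncensored case, but need not be sharp there. Second, we require entry to finish by $\tau$ and covariates before entry to be recoverable. Third, the constants depend on the visit schedule. Fourth, the lower bounds are minimax statements that use only the sizes of the nuisance errors, and known smoothness could permit better estimators. Finally, we do not claim that $V_{\rm all}$ is itself the efficiency bound.

---

# Supplement

## S1 Identification

**Proof of Lemma 1.** Suppose that $R\ge T$. Then $Y=0$ and $w=1$ on $(0,T\wedge t_{m+1}]$. If $T\le t_{m+1}$, the integral in (1) is $-1$ and $\Delta_m=0$. Otherwise $w_\dagger=1$, and (1) telescopes to $Y/\{\hat S(t_{m+1})\hat U_m\}=0$. Since $\hat Z$ vanishes from $T$ onward, $\phi$ never uses covariates scheduled at or after $T$.

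Given $(L,R)$, the weights are fixed and the signed measure $d\hat Z$ has mean
$$d(S/\hat S)=(S/\hat S)(\hat\lambda-\lambda)\,dt.$$
This gives the first term of (2).

The law of $R$ on $[0,t_{m+1})$ given $L$ depends only on $H_m$, so $\bar w_\dagger$ is a function of $H_m$. Also $\mathbb E[S(\tau)\mid H_m]=S(t_{m+1})U_m$. These facts give the second term. ∎

## S2 Bounds

### S2.1 Upper bound

**Proof of Theorem 1(i).** Write $r=r_n(\mathcal E)$, so that $nr^2\ge\log2$. Let $P\in\mathcal P(e)$, and consider $\phi=\phi_{e,e'}$ for any $e'\in\mathcal E$.

*Bias.* If $t\in I_k$ and $j<k$, then $|\bar w_j(t)|\lesssim|\hat p_j-p_j|$, which has norm $\lesssim b_j$. The same holds for $\bar w_\dagger$. If $j=k$, then
$$|\bar w_k(t)|\lesssim\frac1{t-t_k}\int_{t_k}^t|\hat f_k-f_k|,$$
and Hardy's inequality in $L^2$ gives $\|\bar w_k\|\lesssim b_k$. Applying the Cauchy–Schwarz inequality to each piece of (2) yields
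$$|\mathbb E\phi-1|\lesssim\upsilon_m+\sum_{k\le m}\big(\rho_k+\delta^{1/2}\rho_k^-\big).$$
For $k\le m$ we have $\gamma_k\le r$, and hence $\delta\le\{2+n(\rho_k^-)^2\}^{-1}$. The display is therefore $\lesssim r$.

*Variance.* We have
$$|\phi|\lesssim1+\int_0^{t_{m+1}}|w|\,dt+|w(T)|\,1(T\le t_{m+1}).$$
Since $T$ has a bounded density given $(L,R)$, it follows that $\mathbb E\phi^2\lesssim1+\mathbb E\int w^2dt$. On $I_k$, the weights with $j<k$ are bounded by a constant, and
$$\mathbb E[w_k(t)^2\mid L]\lesssim1+p_k(t)/\hat p_k(t)^2\lesssim(t-t_k)^{-1}.$$
The weight $w_k$ is not used on the first fraction $\delta$ of $I_k$. Thus $\mathbb E\phi^2\lesssim1+\log(1/\delta)\lesssim nr^2$.

Since $\pi\ge e^{-\tau/\eta}$, each $P_n\phi_{e,e'}$ estimates $1/\pi$ with mean squared error $\lesssim r^2$.

*Aggregation.* The symmetry $\phi_{e,e'}=\phi_{e',e}$ implies
$$\min_{e'}P_n\phi_{e,e'}\le\hat\psi\le\max_{e'}P_n\phi_{e,e'}.$$
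Only boundedly many distinct statistics appear here, so $\hat\psi$ also has mean squared error $\lesssim r^2$. Finally,
$$|\hat\alpha-\alpha|\le|P_nY-\alpha/\pi|+|\hat\psi-1/\pi|.\qquad∎$$

### S2.2 Two tools for lower bounds

Fix a reference law $P_0$, with expectation $\mathbb E_0$, and write $\omega=(L,T)$. For a bounded function $v(\omega)$, define
$$\Lambda_kv=\mathbb E_0[v\mid T=t,H_k]-\mathbb E_0[v\mid T>t,H_k]\qquad(t\in I_k),$$
$$\Upsilon_kv=\mathbb E_0[v\mid Y=1,H_k]-\mathbb E_0[v\mid T>t_{k+1},H_k].$$
Append independent uniform signs $\sigma=(\sigma_0,\dots,\sigma_K)$ to the covariates, with $\sigma_j$ measured at visit $j\vee1$.

**Lemma S1.** *Let $v=v_*(\omega)+\sum_j\sigma_jv_j(\omega)$ satisfy $|v|\le1/2$. Reweight the law of $(\sigma,\omega)$ proportionally to $1+v$. The relative changes in $\lambda_k$ and $U_k$ are at most*
$$2|\Lambda_kv_*|+2\sum_{j\le k}|\Lambda_kv_j|\qquad\text{and}\qquad2|\Upsilon_kv_*|+2\sum_{j\le k}|\Upsilon_kv_j|,$$
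*respectively.*

**Proof.** Condition on $H_k$ and $\sigma_0,\dots,\sigma_k$. By Bayes' formula, the hazard is multiplied by the ratio of the conditional means of $1+v$ given $T=t$ and given $T>t$. Likewise, $U_k$ is multiplied by the ratio of its conditional means given $Y=1$ and given $T>t_{k+1}$. The denominators are at least $1/2$, and terms with $j>k$ average to zero. ∎

After reweighting, we draw $R$ using entry models that depend only on the history available in each window. Redrawing the covariates after $T$ as in Section 2 then gives a law satisfying Condition 1. This last step does not change $\alpha$, the nuisance functions or the law of $O$.

**Lemma S2.** *Let $P$ have signs among its covariates, which the working functions ignore. For any $n$ and $\varepsilon>0$, there is a finite family of laws, with each sign replaced by a coordinate in $[0,1]$, such that:*

- *every member has the same $\alpha$ and nuisance errors as $P$;*
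- *the uniform mixture of their sample laws is within $\varepsilon$, in total variation, of a sample from $P$ whose signs are replaced by independent uniform noise.*

**Proof.** For each sign, divide $[0,1]$ into $J$ equal intervals and label the two halves of each interval $+$ and $-$. An individual picks an interval uniformly, and then a uniform point in the half carrying its sign. For fixed labels, this point determines the sign and is otherwise pure noise, which gives the first claim.

Now choose the labels by independent fair coins. Unless two individuals pick the same interval for the same sign, their points are independent and uniform on the chosen intervals, whatever their other data. The exceptional event has probability at most $(K+1)n^2/J$. Take $J$ large. ∎

### S2.3 Lower bound

**Proof of Theorem 1(ii).** Under $P_0$, let the covariates $x_1,\dots,x_K$ be independent and uniform on $\{1,2\}$, with $\lambda_k=x_k$. Let $R$ be independent of them, equal to 0 with probability $1/2$ and otherwise uniform on $(0,\tau)$. For small $\eta$, Condition 2 holds with $2\eta$. Take the nuisance functions of $P_0$ as the working functions. The remaining covariate coordinates will carry the signs.

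Fix $e,e'\in\mathcal E$ and put $r=r_n(e,e')$. We use Le Cam's bound: if two mixtures have constant parameter values $\alpha,\alpha'$ and total variation distance at most $1/2$, every estimator has worst-case mean squared error at least $(\alpha-\alpha')^2/16$. Below, $\kappa>0$ is a sufficiently small constant.

If $nr^2<2$, reweight $P_0$ by $1+\kappa n^{-1/2}(2x_1-3)$. No nuisance function changes, $\alpha$ changes by order $\kappa n^{-1/2}$, and the squared Hellinger distance between the laws of $O$ is $\lesssim\kappa^2/n$. This proves the bound in that case. We may therefore assume that $\ell:=nr^2\ge2$.

*Step 1: Choose where to add events.* Let $k$ be the first index with $\gamma_k\ge r$. It exists because $\upsilon_K=0$. By (4),
$$\upsilon_m\ge r\qquad\text{for all }m<k. \tag{S1}$$
We define a time $t^\circ$, an index $j^\circ$ and a function $h\ge0$ on $I_k$.

- **Case A: $\rho_k\ge r$.** Let $t^\circ$ be the midpoint of $I_k$, let $j^\circ=k$, and let $h(t)=\kappa^2r\,1(t\le t^\circ)$.
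- **Case B: $\rho_k<r$.** Then $n(\rho_k^-)^2\ge e^\ell-2\ge e^\ell/2$. Let $t^\circ=t_k$, $j^\circ=k-1$ and
$$h(t)=\frac{\kappa^2r/\ell}{e^{-\ell/2}\vee\{(t-t_k)/|I_k|\}}.$$

In Case B, $\|h\|_\infty=\kappa^2e^{\ell/2}/\sqrt{n\ell}\le\kappa^2\rho_k^-$, and direct integration gives
$$\int_{I_k}h\,dt\asymp\kappa^2r,\qquad \int_{I_k}h(t)^2(t-t_k)\,dt\lesssim\kappa^4/n. \tag{S2}$$
Let $\bar h=\mathbb E_0[h(T)1(T\in I_k)\mid T>t_k]$. In both cases,
$$\bar h\asymp\kappa^2r,\qquad \|h\|_\infty\le\kappa^2(a_kb_j\vee a_k'b_j')\quad\text{for all }j\le j^\circ. \tag{S3}$$

*Step 2: Split the perturbation among the outcome models.* Put
$$\tilde h=\bar h\,1(T\le t_k)+h(T)\,1(T\in I_k).$$
Independence of the $x_i$ gives
$$\mathbb E_0\tilde h=\bar h,\qquad \Lambda_i\tilde h=0\ \ (i\ne k),\qquad \Upsilon_i\tilde h=-\bar h\,1(i<k).$$

Let $y_0=0$. For $1\le m<K$, let $y_m$ be the function of $x_{m+1}$ that solves
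$$\mathbb E_0y_m=1,\qquad \mathbb E_0\big[y_m\,e^{-x_{m+1}|I_{m+1}|}\big]=0.$$
This is a nonsingular system of two linear equations. For all $i\ge1$, we have $\Lambda_iy_m=0$ and $\Upsilon_iy_m=-1(i\le m)$. Define
$$q_m=\bar h\,(y_m-y_{m-1})\quad(1\le m<k),\qquad q_k=\tilde h-\bar h\,y_{k-1}.$$
Then $\sum_{m\le k}q_m=\tilde h$, and each piece affects only one nuisance function:

- For $m<k$, $|q_m|\lesssim\bar h$, and all the operators $\Lambda_i,\Upsilon_i$ except $\Upsilon_m$ annihilate $q_m$.
- We have $|q_k|\lesssim\|h\|_\infty$, and all these operators except $\Lambda_k$ annihilate $q_k$.

*Step 3: Split it among the cohorts.* Let $\mathcal G_j$ record whether $R\le t_{j+1}$ and, if so, the value of $R$. Let $\mathcal G_{-1}$ be trivial. Set
$$g=1(R>t^\circ),\qquad \bar g=\mathbb E_0g,\qquad D_j=\mathbb E_0[g\mid\mathcal G_j]-\mathbb E_0[g\mid\mathcal G_{j-1}].$$
Then $|D_j|\le1$ and $g=\bar g+\sum_{j\le j^\circ}D_j$.

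For each $j\le j^\circ$, assign each $q_m$ to one of the two profiles:

- if $j\le m<k$, to the one with the larger $u_mb_j$;
- otherwise, to the one with the larger $a_kb_j$.

Break ties arbitrarily. Let $v_j$ and $v_j'$ be the sums assigned to $e$ and $e'$, so that $v_j+v_j'=\tilde h$. By (S1) and (S3), the larger product is always positive. Hence $b_j=0$ implies $v_j=0$, and we read $v_j/b_j$ as zero in that case. The same applies to $e'$.

Define $P$ by reweighting $(\sigma,\omega)$ proportionally to the first factor below, and reweighting the conditional law of $R$ by the second:
$$1-\bar gv_0-\sum_{j\le j^\circ}\frac{\sigma_jv_j}{\kappa b_j},\qquad 1+\kappa\sum_{j\le j^\circ}\sigma_jb_jD_j.$$
Define $P'$ in the same way from
$$1+\bar gv_0'+\sum_{j\le j^\circ}\frac{\sigma_jv_j'}{\kappa b_j'},\qquad 1+\kappa\sum_{j\le j^\circ}\sigma_jb_j'D_j.$$

*Step 4: Check the error constraints.* We treat $P$; the argument for $P'$ is identical. The $D_j$ are martingale differences, so the entry model of cohort $j\le j^\circ$ is multiplied by
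$$1+\frac{\kappa\sigma_jb_jD_j}{1+\kappa\sum_{i<j}\sigma_ib_iD_i}.$$
This uses only $\sigma_0,\dots,\sigma_j$ and differs from 1 by $O(\kappa b_j)$. Later entry models are unchanged.

Now consider a term $q_m/(\kappa b_j)$ in the first factor.

- If $m=k$, it is $O(\kappa a_k)$ by (S3).
- If $j\le m<k$, it is $O(\kappa u_m)$, because $\bar h\lesssim\kappa^2r\le\kappa^2u_mb_j$ by (S1).
- If $m<j$, it is $O(\kappa)$ by (S3). It does not enter the bound for $U_m$ in Lemma S1, because $\sigma_j$ is measured after visit $m$.

The terms of $\bar gv_0$ obey the same bounds as those for $j=0$. By Lemma S1, $\lambda_k$ changes by $O(\kappa a_k)$ and each $U_m$ with $m<k$ changes by $O(\kappa u_m)$, uniformly. No other outcome model changes. For small $\kappa$, therefore, $P$ satisfies Condition 2 and the constraints of $e$, in both norms.

*Step 5: Compare the two laws.* After averaging over the signs, the densities of $(\omega,R)$ relative to $P_0$ are proportional to
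$$M=1-\bar gv_0-\sum_jD_jv_j,\qquad M'=1+\bar gv_0'+\sum_jD_jv_j'.$$
Both lie in $[1/2,3/2]$ for small $\kappa$, and
$$M'-M=g\,\tilde h.$$
The survival probabilities are $\alpha=\mathbb E_0[MY]/\mathbb E_0M$ and $\alpha'=\mathbb E_0[M'Y]/\mathbb E_0M'$. Their numerators agree because $\tilde hY=0$, and their denominators differ by $\bar g\bar h$. Thus $|\alpha-\alpha'|\gtrsim\kappa^2r$.

On the sampled set $\{R<T\}$,
$$M'-M=h(T)\,1(t^\circ<R<T\le t_{k+1}).$$
In Case A this is zero. In Case B its squared $L^2(P_0)$ norm is $\lesssim\kappa^4/n$, by (S2). In either case, the two laws of $O$ without the signs have squared Hellinger distance $\lesssim\kappa^4/n$. For small $\kappa$, their $n$-fold products are within $1/4$ in total variation.

Apply Lemma S2 to $P$ and $P'$ with $\varepsilon=1/8$. Le Cam's bound gives a worst-case mean squared error $\gtrsim r^2$. Taking the supremum over $e,e'$ completes the proof. ∎

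## S3 Asymptotic efficiency

**Proof of Theorem 2: Upper bounds.** By Lemma 1,
$$|\mathbb E\phi_1-1|\lesssim(a_1+u_1)(b_0+b_1)=o(n^{-1/2})$$
uniformly over $\mathcal N_n$.

For $\mathcal N_n^{\rm all}$, use $\phi^\circ=1+\int_{(0,\tau]}w^F\,dZ^\circ$, computed from the working functions. As in Lemma 1, it vanishes on $\{R\ge T\}$ and is otherwise observable. Its bias has two kinds of contribution.

- Inside window $k$, $Z^\circ$ equals $\hat Z$ times a bounded function of $H_k$. This contributes $O(a_k\sum_jb_j)$.
- At $t_k$, $k\ge2$, write $s_k=S(t_{k+1})/S(t_k)$. The jump of $Z^\circ$ is $1(T>t_k)(\hat s_k\hat U_k-\hat U_{k-1})/\hat\beta$. Since $\mathbb E[s_kU_k\mid H_{k-1}]=U_{k-1}$ and $\bar w^F(t_k)$ depends only on $H_{k-1}$, this contributes $O\{(a_k+u_k+u_{k-1})\sum_jb_j\}$.

Thus $\mathbb E\phi^\circ-1=o(n^{-1/2})$ uniformly over $\mathcal N_n^{\rm all}$.

Both transformations are fixed and bounded. Condition 2 keeps $1/\pi$ bounded away from 1, so the truncation of $P_n\phi$ at 1 is active with exponentially small probability. The laws of $O$ converge uniformly to that under $P_0$. The delta method for a ratio of bounded means therefore gives, uniformly over the respective classes,
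$$n\,\mathrm{MSE}_P\to\pi\,\mathbb E_0(Y-\alpha\phi)^2=\pi\{\alpha(1-\alpha)+\alpha^2\,\mathbb E_0(\phi-1)^2\}.$$
The equality uses $\mathbb E_0[\phi\mid\omega]=1$.

Under $P_0$, we have $\phi_1-1=\int w^F(t\wedge t_2)\,dZ^\circ(t)$. By Condition 1, $Z^\circ$ remains a martingale when the entry history is added to its filtration, and $w^F$ is predictable. Moreover $\mathbb E_0[w^F(t)^2\mid\omega]=1/F(t)-1$. The martingale isometry identifies the two limits as $V_{\rm SDR}$ and $V_{\rm all}$.

Finally, $F$ is strictly increasing and events occur after $t_2$ with positive probability. Hence $V_{\rm all}<V_{\rm SDR}$. ∎

**Proof of Theorem 2: Lower bound.** All quantities without a subscript $\theta$ are evaluated at $P_0$. Write $Z=\hat Z$ and $\Sigma=\mathbb E_0(Y-\alpha\phi_1)^2$, so that $V_{\rm SDR}=\pi\Sigma$. We build a submodel whose observed score is nearly $Y-\alpha\phi_1$.

*Step 1: Decompose $\phi_1$.* Let $B=1(R>t_2)$, $W=1(t_2<T\le\tau)$ and $c=1/\{\beta F(t_2)\}$. Put
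$$\phi_{\rm out}=\frac Y\beta-\int_{(0,t_2]}\frac{dZ}{F}-\frac{\Delta_1}{F(t_2)},\qquad \phi_{\rm ent}=\int_0^{R\wedge t_2}\frac{\lambda}{SF}\,dt+\frac{B}{F(t_2)}\left\{\frac1\beta-\frac1{S(t_2)}\right\}.$$
From (1), almost surely,
$$\phi_1=\phi_{\rm out}+\int_{(0,R\wedge t_2]}\frac{dZ}F+\frac{B\Delta_1}{F(t_2)}.$$
On $\{R<T\}$, we have $dZ=(\lambda/S)\,dt$ up to time $R$, and $B\Delta_1=B\{(1-W)/\beta-1/S(t_2)\}$. Therefore
$$\phi_1=\phi_{\rm out}+\phi_{\rm ent}-cBW\qquad\text{on }\{R<T\}. \tag{S4}$$

*Step 2: Move events to just after $t_2$.* For small fixed $\varepsilon>0$, let
$$h=\frac{C(L_1)\,1(T\in I_2)}{\varepsilon\vee(T-t_2)},$$
with $C(L_1)$ chosen so that $\mathbb E_0[h-W\mid L_1]=0$. Condition 2 gives $C(L_1)\asymp1/\log(1/\varepsilon)$ and $P_0(t_2<R<t\mid L)\lesssim t-t_2$ on $I_2$. Hence
$$\mathbb E_0[h^2B\,1(R<T)]\lesssim1/\log(1/\varepsilon). \tag{S5}$$

Set $v=-\alpha c(h-W)$ and
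$$\zeta=Y-\alpha(\phi_{\rm out}+\phi_{\rm ent})+Bv.$$
By (S4),
$$\zeta=Y-\alpha\phi_1-\alpha cBh\qquad\text{on }\{R<T\}. \tag{S6}$$
With $\bar B=1-F(t_2)$, write
$$\zeta=\zeta_1+\zeta_2+(B-\bar B)v,\qquad \zeta_2=-\alpha(\phi_{\rm ent}-\mathbb E_0[\phi_{\rm ent}\mid L_1]).$$
This defines $\zeta_1$ as a bounded function of $\omega$. The function $v$ is supported on $\{W=1\}$ and has mean zero given $L_1$. Thus $\Lambda_1v=\Upsilon_1v=0$.

*Step 3: Construct the submodel.* Add one sign $\sigma$ at the first visit. Fix $A>0$. For $|\theta|\le An^{-1/2}$, reweight $(\sigma,\omega)$ proportionally to the first factor below, and the conditional law of $R$ by the second:
$$1+\theta\zeta_1+\sigma n^{1/4}\theta v,\qquad 1+\theta\zeta_2+\sigma n^{-1/4}(B-\bar B).$$
The second factor has conditional mean 1 and depends only on $(\sigma,L_1,R\wedge t_2,B)$. It therefore changes only $p_0$ and $f_1$.

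By Lemma S1, $a_1+u_1=O(n^{-1/2})$. All other errors are $O(n^{-1/4})$, and $b_k=0$ for $k\ge2$. The products in (5) are thus $O(n^{-3/4})$.

Use Lemma S2 to encode $\sigma$ in the uniform coordinate of $L_1$, with total variation error $n^{-2}$. The resulting laws of $O$ have densities $1+O(n^{-1/4})$ relative to that under $P_0$. These laws therefore belong to $\mathcal N_n$ for large $n$.

Estimators may be restricted to $[0,1]$. Up to an error of $n^{-2}$ in risk, it then suffices to consider the model averaged over $\sigma$. Its density relative to $P_0$ is proportional to
$$1+\theta\zeta+\theta^2\zeta_1\zeta_2,$$
which is a smooth parametric model that does not depend on $n$.

*Step 4: Compute its information bound.* The derivative of $\alpha_\theta$ at zero is $\dot\alpha_0=\mathbb E_0[(Y-\alpha)\zeta]$. The function $\phi_1-1$ is orthogonal to each part of $\zeta$:

- It has mean zero given $\omega$, which handles $\zeta_1$.
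- It has mean zero given $(L_1,R\wedge t_2,B)$, which handles $\zeta_2$.
- On $\{W=1\}$ it is a function of $(L_1,R\wedge t_2,B)$, and $v$ has mean zero given these variables. This handles $(B-\bar B)v$.

Hence $\dot\alpha_0=\mathbb E_0[(Y-\alpha\phi_1)\zeta]$. Now $Y-\alpha\phi_1$ vanishes on $\{R\ge T\}$ and on $\{Bh\ne0\}$. By (S5) and (S6), the derivative and the Fisher information $\mathcal I_\theta$ of one observation satisfy
$$\dot\alpha_0=\Sigma,\qquad \mathcal I_0\le\frac{\mathbb E_0[\zeta^2\,1(R<T)]}{\pi}=\frac{\Sigma+O\{1/\log(1/\varepsilon)\}}{\pi}.$$

Give $\theta$ a prior $\mu$ obtained by rescaling a fixed smooth density to $[-An^{-1/2},An^{-1/2}]$. Choose that density to vanish at the endpoints and to have finite information. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error of every estimator from below by
$$\frac{(\int\dot\alpha_\theta\,d\mu)^2}{n\int\mathcal I_\theta\,d\mu+O(n/A^2)}.$$
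Multiply by $n$, and let $n\to\infty$, then $A\to\infty$, and then $\varepsilon\to0$. The resulting lower bound is $\pi\Sigma=V_{\rm SDR}$. ∎
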